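# Rare Modes in Online Generative Model Selection: How Much Exploration Does the Vendi Score Provide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity scores reward mixtures of generators, which suggests that an online selection rule can do without an exploration bonus. Dibaei Nia and Farnia (2026) support this view with an $\widetilde O(\sqrt T)$ log-Vendi regret bound for Mixture-Greedy, under an innovation condition and after an uncharged warm start. We determine the worst-case rates under the same condition, up to constants, for three or more generators in any fixed, sufficiently large dimension. The minimax regret is $\Theta(T^{1/3}\log^{2/3}T)$, and an optimistic algorithm attains it. Mixture-Greedy needs order $T^{2/3}\log^{1/3}T$ free samples per arm to match it. If the warm start is charged, its best regret is $\Theta(\sqrt{T\log T})$. The hard instances use rare modes, which are also what pushes the optimum into the interior of the simplex. Strengthening this push makes learning harder: for Vendi scores of order $q\in(1/2,1)$, the two rates become $\Theta(T^{1/(1+2q)})$ and $\Theta(T^{(1+q)/(1+3q)})$. For log-Vendi we also locate, up to a polylogarithmic factor in the dimension, the overlap between generators at which implicit exploration stops being guaranteed.

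## 1 Introduction

A mixture of generative models can be more diverse than any of its components. Rezaei et al. (2025) cast the search for the best mixture as a multi-armed bandit problem and solved it with an upper confidence bound (UCB) bonus. Dibaei Nia and Farnia (2026) observed that dropping the bonus often helps in experiments. They attribute this to *implicit exploration*: an entropy objective favors interior mixtures, so a greedy learner keeps sampling every arm.

Their log-Vendi theorem assumes that each generator has an *innovation* direction, in which it has mass at least $\nu$ while the others together have mass at most $\varepsilon<\nu/8$. It bounds the regret by $O(\sqrt T\log^{3/2}T)$ after a sufficiently large warm start, whose cost is not counted. No lower bound accompanies it. We ask how small the regret can be under this assumption, and whether a greedy learner can achieve it.

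The answers come from the following example. One generator is dominant. Two weaker generators occasionally emit a mode that the dominant one never produces. The score has infinite slope at a missing mode, so the optimum gives the weaker pair a positive total weight $s$. However, their value depends on rare samples, and one sample estimates it with variance of order
$$
V(s)=\begin{cases}\log(e/s)&\text{for the standard Vendi score }(q=1),\\ s^{-(1-q)/q}&\text{for the Vendi score of order }q<1.\end{cases}\tag{1}
$$
Splitting the weight correctly between the two takes about $V(s)/s^2$ samples, whereas near-optimal play collects about $Ts$. When these quantities are equal, every learner loses about $s^2$ per round. With bounded variance this balance would give $T^{1/3}$. The divergence of $V$ gives the larger rates in the abstract. Most of our work goes into showing that no instance is harder, including those with singular or non-commuting covariances.

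The contributions are:

- An optimistic algorithm and a matching lower bound for all algorithms, for every order $q\in(1/2,1]$, with no logarithmic gap (Theorems 1 and 2).
- The worst-case regret of Mixture-Greedy as a function of its warm start, which separates it polynomially from optimism (Theorem 3 and Corollary 1).
- A nearly sharp threshold $\varepsilon\approx d^{-(1-\nu)/\nu}$ below which a logarithmic warm start suffices for log-Vendi in dimension $d$ (Theorem 4).

## 2 Related Work

**Online selection of generators and mixtures.** Hu et al. (2025) use bandits to select a single generator. Rezaei et al. (2025) obtain $O(\sqrt{mT\log T})$ regret for mixtures of $m$ generators under quadratic scores. We take from them the idea of a bonus that is linear in the mixture weights. The closest work is Dibaei Nia and Farnia (2026), whose protocol, regret and assumptions we adopt. The Vendi score is due to Friedman and Dieng (2023), and its order-$q$ versions to Pasarkar and Dieng (2024).

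**Bandits with a convex loss of the allocation.** In cumulative terms, Berthet and Perchet (2017) prove $\widetilde O(\sqrt T)$ regret for smooth convex losses. This improves to $O(\log^2T)$ when the loss is also strongly convex and its minimizer is a fixed distance from the boundary. They give a $T^{1/3}$ lower bound in a different feedback model, where pulling one arm is informative about another. Fontaine et al. (2019) handle a known entropy regularizer by presampling, and Carrasco and Cholaquidis (2026) run mirror ascent on a truncated simplex. In our problem the optimum can be arbitrarily close to the boundary, and the singular part of the objective is unknown.

**Failures of greedy bandits.** Kannan et al. (2018), Banihashem et al. (2023) and Slivkins et al. (2025) show that an unlucky warm start can make a greedy learner abandon a useful arm. Theorem 3 uses the same kind of event, for an objective that rewards the abandoned arm's novelty.

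**Techniques.** A bonus that becomes flat after a prescribed number of pulls comes from MOSS (Audibert and Bubeck, 2009). Expanding a trace in two eigenbases is the standard proof of Klein's inequality (Carlen, 2010). Truncation is standard for heavy-tailed bandits (Bubeck et al., 2013), although we use it only in the analysis. The role of rare symbols in estimating entropies and power sums is well known (Jiao et al., 2015).

## 3 Preliminaries

### 3.1 Vendi scores

A density matrix is a positive semidefinite $d\times d$ matrix of unit trace. Its log-Vendi score of order $q$ is
$$
H_1(S)=-\operatorname{Tr}(S\log S),\qquad H_q(S)=\frac{\log\operatorname{Tr}S^q}{1-q}\quad(q<1).
$$
Throughout, $q\in(1/2,1]$. To treat all orders together, define
$$
g(x)=\int_x^1u^{q-2}\,du,\qquad f(x)=\int_0^xg(u)\,du,\qquad \Psi(S)=\operatorname{Tr}f(S).
$$
On density matrices, $\Psi=1+H_1$ if $q=1$, and $\Psi=(q^{-1}\operatorname{Tr}S^q-1)/(1-q)$ otherwise. Thus $\Psi$ is an increasing function of $H_q$, with derivative in $[1,2\sqrt d]$.

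### 3.2 Multi-armed bandits for mixture selection

Arm $i\in[m]$ produces i.i.d. feature vectors $X_{i,1},X_{i,2},\ldots\in\mathbb R^d$, independently of the other arms. For $\alpha$ in the simplex $\Delta_m$, write
$$
S_i=\mathbb E[X_{i,1}X_{i,1}^\top],\qquad \widehat S_{i,n}=\frac1n\sum_{r\le n}X_{i,r}X_{i,r}^\top,\qquad S_\alpha=\sum_i\alpha_iS_i .
$$
The learner starts with $M\ge1$ samples per arm. In round $t$ it chooses $\alpha_t\in\Delta_m$ and receives a sample from arm $I_t\sim\alpha_t$. Let $n_i(t)$ be the number of samples from arm $i$ after round $t$, so that $n_i(0)=M$. The regret is
$$
\mathrm{Reg}_T=\sum_{t=1}^T\Big[\max_{\alpha\in\Delta_m}H_q(S_\alpha)-H_q(S_{\alpha_t})\Big].
$$
The *charged* regret also counts the warm start, as $mM$ rounds of the uniform mixture.

In round $t$, let $\widehat S_\alpha=\sum_i\alpha_i\widehat S_{i,n_i(t-1)}$. *Mixture-Greedy* plays a maximizer of $H_q(\widehat S_\alpha)$, or equivalently of $\Psi(\widehat S_\alpha)$. Ties may be broken arbitrarily.

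## 4 Methodology: optimism at the rare-mode scale

For real $N\ge1$, let $s_N\in(0,1]$ be the solution of
$$
Ns^2=V(s),\tag{2}
$$
with $V$ as in (1). Then $s_N=N^{-q/(1+q)}$ for $q<1$, and $s_N$ is of order $\sqrt{\log(2N)/N}$ for $q=1$. In both cases $s_N$ is decreasing, $Ns_N^2$ is increasing, and $s_N\ge N^{-q/(1+q)}$.

**Algorithm 1** (parameter $N\ge1$). Set $\eta=(2q-1)/8$ and $b(n)=s_N\max\{1,N/n\}^{1-\eta}$. In round $t$, play
$$
\alpha_t\in\arg\max_{\alpha\in\Delta_m}\Big\{\Psi(\widehat S_\alpha)+\sum_i\alpha_i\,b\big(n_i(t-1)\big)\Big\}.
$$

Each update is a concave program. Once every arm has at least $N$ samples, the bonus is the same for all arms and has no effect. In particular, **Mixture-Greedy with warm start $M$ is Algorithm 1 with $N=M$**, so one analysis covers both.

## 5 Regret for Vendi scores under innovation

The first two assumptions are those of Dibaei Nia and Farnia (2026).

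**Assumption 1 (Normalized features).** $\|X_{i,r}\|_2=1$.

**Assumption 2 (Innovation).** We have $0<\nu\le1$ and $0\le\varepsilon<\nu/8$. For each $i$ there is a unit vector $v_i$ with $v_i^\top S_iv_i\ge\nu$ and $\sum_{j\ne i}v_i^\top S_jv_i\le\varepsilon$.

Let $\mathcal I$ be the class of instances satisfying both. Positive constants $c,C,T_0$, and those hidden in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, depend only on $(q,d,m,\nu,\varepsilon)$.

### 5.1 An upper bound for optimism and for Mixture-Greedy

**Theorem 1 (Regret of Algorithm 1).** For every instance in $\mathcal I$ and all $M,N,T\ge1$,
$$
\mathbb E\,\mathrm{Reg}_T\le C\big(Ts_N^2+Ns_N+T^{1-q}\log(eT)\big).
$$

*Proof.* See Appendix A. ∎

The first two terms balance at the solution $N_T$ of $N=Ts_N$. This is $T^{(1+q)/(1+2q)}$ for $q<1$, and is of order $T^{2/3}\log^{1/3}T$ for $q=1$.

### 5.2 Lower bounds from a shared rare mode

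The lower bounds need enough dimensions for one generator to dominate. This is a condition on the parameters of the class.

**Assumption 3 (Large dimension).** We have $m\ge3$, $\nu<1$, $\varepsilon>0$ and $d>m+2$. For some $w\in(0,(1-\nu)/2)$, with $\bar\varepsilon=\min\{\varepsilon,w/m\}$,
$$
(1-\nu-2w)\,g\Big(\frac1{d-m-2}\Big)>\nu g(\bar\varepsilon)+(1-\nu)g(w).
$$

Since $g(0+)=\infty$, this inequality holds for all sufficiently large $d$. For example, with $q=1$, $m=3$, $\nu=0.1$ and $\varepsilon=0.01$, it holds for every $d\ge64$ by taking $w=0.2$.

**Theorem 2 (Lower bound for all algorithms).** Under Assumption 3, let $T\ge T_0$ and $1\le M\le N_T$. Every algorithm has $\mathbb E\,\mathrm{Reg}_T\ge cTs_{N_T}^2$ on some instance in $\mathcal I$.

**Theorem 3 (Lower bound for Mixture-Greedy).** Under Assumption 3, for every $M\ge1$ there is an instance in $\mathcal I$ on which Mixture-Greedy satisfies
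$$
\mathbb P\big(\mathrm{Reg}_T\ge cTs_M^2\big)\ge c\qquad\text{for all }T\ge T_0.
$$
On this instance the uniform mixture has regret at least $c$ per round. If $m=3$, the optimal mixture lies in the interior of the simplex.

*Proofs.* See Appendix B. ∎

**Corollary 1 (Exact rates).** Under Assumption 3, for $T\ge T_0$, the worst-case expected regret over $\mathcal I$ is as follows.

| | $q=1$ | $1/2<q<1$ |
|---|---|---|
| Best algorithm, any $M\le N_T$ | $\Theta(T^{1/3}\log^{2/3}T)$ | $\Theta(T^{1/(1+2q)})$ |
| Mixture-Greedy, any $M\le N_T$ | $\Theta(T\log(2M)/M)$ | $\Theta(TM^{-2q/(1+q)})$ |
| Mixture-Greedy, best $M$, charged | $\Theta(\sqrt{T\log T})$ | $\Theta(T^{(1+q)/(1+3q)})$ |

Algorithm 1 with $M=1$ and $N=N_T$ attains the first row, also for charged regret.

*Proof.* For $N\le N_T$ we have $Ns_N\le Ts_N^2$ and $Ts_N^2\ge cT^{1/(1+2q)}$. Also $1-q<1/(1+2q)$, because $q>1/2$. Theorem 1 therefore gives $O(Ts_N^2)$. The choices $N=N_T$ and $N=M$ match Theorems 2 and 3. For every $M$, Theorem 3 gives charged regret at least $c(M+Ts_M^2)$. This is minimized, up to constants, when $M\asymp Ts_M^2$. That value is below $N_T$, so the upper bound applies to it. ∎

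**Remark 1.** At a fixed, sufficiently small failure probability, the $O(\sqrt T\log^{3/2}T)$ bound of Dibaei Nia and Farnia holds over $\mathcal I$ only if $M\ge c\sqrt{T/\log T}$, by Theorem 3. This order of $M$ also suffices, by Theorem 1 and Markov's inequality. Their appendix works with a logarithmic warm start, but it additionally requires a weight floor $\gamma_{\min}$ to be positive. That requirement forces $\varepsilon<e^{-d/(e\nu)}$, which Assumption 2 does not imply.

### 5.3 When implicit exploration suffices

The exponentially small overlap in Remark 1 can be relaxed to a polynomially small one.

**Theorem 4 (Small overlap).** Let $q=1$ and $\varepsilon<(4m\,d^{1-\nu})^{-1/\nu}$. There is a constant $C$ such that Mixture-Greedy with $M\ge C\log(eT)$ has $\mathbb E\,\mathrm{Reg}_T\le C\log^2(eT)$ on every instance in $\mathcal I$.

*Proof.* See Appendix C. ∎

**Remark 2.** The exponent of $d$ is optimal. Fix $m\ge3$ and $\nu<1$, and take $w=1/\log d$. For large $d$, the left side in Assumption 3 is at least $(1-\nu)\log d-3$. The assumption therefore holds whenever
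$$
\varepsilon\ge e^{4/\nu}\big((\log d)/d\big)^{(1-\nu)/\nu}.
$$
In this range, Theorem 3 shows that a logarithmic warm start gives worst-case regret $T^{1-o(1)}$.

## 6 Conclusion and Limitations

Innovation allows regret well below $\sqrt T$, but in large dimension Mixture-Greedy cannot achieve it once its warm start is charged. A rare mode gives an arm positive optimal weight while making its value hard to estimate. Scores that reward rare modes more strongly therefore have larger minimax regret.

These are worst-case statements. The hard instances depend on $T$ or $M$, so the results are compatible with good greedy performance on particular benchmarks. We have not optimized the constants in $d$ and $m$, and the tuning of Algorithm 1 uses the horizon. We do not settle the cases $m=2$ or $q\le1/2$, and we do not claim that optimism is the only way to attain the minimax rate.

## Appendix A. Proof of Theorem 1

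Let $\alpha^*$ be an optimal mixture, $S_*=S_{\alpha^*}$, and $R(\alpha)=\Psi(S_*)-\Psi(S_\alpha)$. By Section 3.1, $\mathrm{Reg}_T\asymp\sum_tR(\alpha_t)$, so we work with $R$ throughout.

Restrict all matrices to the span of the ranges of $S_1,\dots,S_m$. This does not change $\Psi$, since $f(0)=0$. We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, and $S_i^{-1/2}$ denotes a pseudoinverse. Samples of arm $i$ lie in the range of $S_i$ almost surely.

### A.1 Scalar inequalities

For $r\ge0$ and $\sigma>0$, define
$$
D(r,\sigma)=f(\sigma)+g(\sigma)(r-\sigma)-f(r)=\int_\sigma^r(r-u)u^{q-2}\,du .
$$
This function is homogeneous of degree $q$. Put $\omega(x)=x\sqrt{V(x)}$, with $\omega(0)=0$. Let $\kappa=(3q-1)/(2q)$ if $q<1$, and $\kappa=3/4$ if $q=1$. In both cases $\frac12+2\eta\le\kappa<1$.

**Lemma 1.**

(a) $\frac12(r-\sigma)^2(r\vee\sigma)^{q-2}\le D(r,\sigma)\le C\big((r-\sigma)^2/\sigma\big)^q$.

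(b) For $r,\sigma>0$, we have $|g(r)-g(\sigma)|\sqrt{r\wedge\sigma}\le C\,D(r,\sigma)^{1-1/(2q)}$.

(c) If $r,x\in(0,1]$ and $\pi\ge0$ satisfy $x\pi\le r$ and $\pi g(r)\le d$, then $x\sqrt\pi\,g(r)\le C\omega(x)$.

(d) If $s\in(0,1]$ and $0\le y\le1/s$, then $\omega(sy)\le C\omega(s)(y^\kappa+y)$.

*Proof.* (a) For the lower bound, use $u^{q-2}\ge(r\vee\sigma)^{q-2}$ in the integral. For the upper bound, homogeneity lets us take $\sigma=1$. The function $D(r,1)$ is continuous on $[0,\infty)$, is $O((r-1)^2)$ near $1$, and is $O(r\log r)$ at infinity. Since $1<2q\le2$, it is at most $C|r-1|^{2q}$.

(b) Both sides are homogeneous of degree $q-1/2$, so let $r\vee\sigma=1$ and $z=r\wedge\sigma$. Then
$$
g(z)\sqrt z\le\sqrt z\int_z^1u^{-3/2}du\le2(1-z)\le2(1-z)^{2-1/q},
$$
and $(1-z)^2\le2D(r,\sigma)$ by (a).

(c) We must show $\pi g(r)^2\le CV(x)$. The hypotheses give $\pi g(r)^2\le\min\{d\,g(r),\ rg(r)^2/x\}$. For $q<1$ we have $g(r)\le Cr^{q-1}$. Use the first bound if $r\ge x^{1/q}$ and the second otherwise. Each gives $Cx^{-(1-q)/q}$. For $q=1$, the first bound is at most $2d\log(1/x)$ if $r\ge x^2$. Otherwise the second is at most $\sqrt r\log^2(1/r)\le C$.

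(d) For $q<1$, we have $\omega(x)=x^\kappa$. For $q=1$, use that $V$ is decreasing when $y\ge1$, and use $V(sy)\le V(s)V(y)\le CV(s)y^{-1/2}$ when $0<y<1$. ∎

### A.2 Geometry of the optimal mixture

Let $A\succeq0$ and $S\succ0$ have orthonormal eigensystems $(r_j,u_j)$ and $(\sigma_k,u_k')$, and put $c_{jk}=u_j^\top u_k'$. Expanding the traces gives
$$
D(A\|S):=\Psi(S)+\langle g(S),A-S\rangle-\Psi(A)=\sum_{j,k}c_{jk}^2D(r_j,\sigma_k)\ge0.\tag{3}
$$
We also use the identity $c_{jk}(r_j-\sigma_k)=u_j^\top(A-S)u_k'$.

**Lemma 2.** For any density matrices $S_1,\dots,S_m$, we have $S_*\succ0$, and $G_*=g(S_*)$ satisfies
$$
\langle G_*,S_i\rangle\le\langle G_*,S_*\rangle\le d\qquad\text{for all }i.\tag{4}
$$
Under Assumption 2, moreover,
$$
R(\alpha)\ge D(S_\alpha\|S_*)\ge c\|\alpha-\alpha^*\|_2^2.\tag{5}
$$

*Proof.* Let $\bar S=\frac1m\sum_iS_i\succ0$ and $A_\theta=(1-\theta)S_*+\theta\bar S$ for $0<\theta<1$. Since $\Psi(A_\theta)\le\Psi(S_*)$, (3) gives $\langle g(A_\theta),S_*-\bar S\rangle\ge0$. Hence
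$$
\langle g(A_\theta),\bar S\rangle\le\langle g(A_\theta),A_\theta\rangle\le d,
$$
because $xg(x)\le1$. As $g\ge0$ on $(0,1]$ and $g(0+)=\infty$, the eigenvalues of $A_\theta$ stay away from zero as $\theta\to0$. Thus $S_*\succ0$, and (4) is the first-order optimality condition.

Equations (3) and (4) give the first inequality in (5). By Lemma 1(a), $D(S_\alpha\|S_*)\ge\frac12\|S_\alpha-S_*\|_F^2$. Finally, if $i$ maximizes $|\alpha_i-\alpha_i^*|$, Assumption 2 gives $|v_i^\top(S_\alpha-S_*)v_i|\ge(\nu-\varepsilon)\|\alpha-\alpha^*\|_\infty$. ∎

### A.3 A localized comparison inequality

The gradient $g(S_\alpha)$ is not uniformly bounded. The next lemma uses (4) to control the noise that it produces.

**Lemma 3.** Let $\alpha\in\Delta_m$ have positive entries, and let $G_\alpha=g(S_\alpha)$. Let $0\le y\le\alpha_i$ and $0\le z\le\alpha_i^*$. For every symmetric $E$ whose range lies in that of $S_i$,
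$$
|\langle yG_\alpha-zG_*,E\rangle|\le C\|S_i^{-1/2}E\|_F\Big(\omega(|y-z|)+\sqrt{y\vee z}\;R(\alpha)^{1-1/(2q)}\Big).
$$

*Proof.* Use the eigensystems of $A=S_\alpha$ and $S=S_*$. Then
$$
\langle yG_\alpha-zG_*,E\rangle=\sum_{j,k}c_{jk}\big(yg(r_j)-zg(\sigma_k)\big)\,u_j^\top Eu_k'.
$$
Fix $j,k$ and write $r=r_j$, $\sigma=\sigma_k$ and $\pi=\min\{u_j^\top S_iu_j,\ u_k'^\top S_iu_k'\}$. Cauchy–Schwarz and the symmetry of $E$ give $|u_j^\top Eu_k'|\le\sqrt\pi\,\|S_i^{-1/2}E\|_F$. From $yS_i\preceq S_\alpha$, $zS_i\preceq S_*$ and (4), we obtain
$$
y\pi\le r,\qquad z\pi\le\sigma,\qquad \pi g(r\vee\sigma)\le\pi g(\sigma)\le d.
$$
Let $\lambda=z$ if $r\ge\sigma$, and $\lambda=y$ otherwise. Then $\lambda\pi\le r\wedge\sigma$ and
$$
yg(r)-zg(\sigma)=(y-z)\,g(r\vee\sigma)+\lambda\big(g(r)-g(\sigma)\big).
$$
Since $|y-z|\pi\le r\vee\sigma$, parts (c) and (b) of Lemma 1 give
$$
\sqrt\pi\,|yg(r)-zg(\sigma)|\le C\omega(|y-z|)+C\sqrt{y\vee z}\;D(r,\sigma)^{1-1/(2q)}.
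$$
Multiply by $|c_{jk}|$, and use $|c_{jk}|\le|c_{jk}|^{2-1/q}\le1$ together with $c_{jk}^2D(r,\sigma)\le R(\alpha)$, which follows from (3) and (5). Summing over $j,k$ proves the lemma. ∎

**Lemma 4.** Let $\widehat S_i$ be density matrices whose ranges lie in those of $S_i$, and let $0\preceq\widetilde S_i\preceq\widehat S_i$. Put
$$
E_i=\widehat S_i-S_i,\quad \widetilde E_i=\widetilde S_i-S_i,\quad \chi_i=\|S_i^{-1/2}E_i\|_F,\quad \widetilde\chi_i=\|S_i^{-1/2}\widetilde E_i\|_F.
$$
For $\alpha\in\Delta_m$, let $x=\alpha-\alpha^*$ have positive and negative parts $x^+$ and $x^-$. Then
$$
\Psi(\widehat S_\alpha)-\Psi(\widehat S_{\alpha^*})\le-\tfrac12R(\alpha)+C\sum_i\Big[(\alpha_i\chi_i^2)^q+\omega(x_i^+)\chi_i+\omega(x_i^-)\widetilde\chi_i+(x_i^-\widetilde\chi_i^2)^q\Big].
$$

*Proof.* By continuity we may assume that $\alpha$ has positive entries. Let $\beta_i=\alpha_i\wedge\alpha_i^*$ and
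$$
A=\sum_i\big(\beta_i\widehat S_i+x_i^-\widetilde S_i\big)\preceq\widehat S_{\alpha^*}.
$$
Since $f$ increases on $[0,1]$, monotonicity of eigenvalues gives $\Psi(\widehat S_{\alpha^*})\ge\Psi(A)$. Applying (3) at $S_\alpha$ and at $S_*$ yields
$$
\Psi(\widehat S_\alpha)-\Psi(\widehat S_{\alpha^*})\le-R(\alpha)+\sum_i\langle\alpha_iG_\alpha-\beta_iG_*,E_i\rangle-\sum_ix_i^-\langle G_*,\widetilde E_i\rangle+D(A\|S_*).
$$
Bound the two sums by Lemma 3, with $(y,z)=(\alpha_i,\beta_i)$ and $(y,z)=(0,x_i^-)$. Each of the $2m$ resulting terms that contain $R(\alpha)$ is handled by Young's inequality:
$$
C\chi\sqrt y\,R^{1-1/(2q)}\le\frac R{4m}+C'(y\chi^2)^q.
$$

For $D(A\|S_*)$, use the eigensystems of $A$ and $S_*$. Since $\alpha_i^*\,u_k'^\top S_iu_k'\le\sigma_k$,
$$
|u_j^\top(A-S_*)u_k'|\le\sqrt{\sigma_k}\sum_i\Big(\sqrt{\beta_i}\,\chi_i+\sqrt{x_i^-}\,\widetilde\chi_i\Big).
$$
Lemma 1(a) and $c_{jk}^2\le|c_{jk}|^{2q}$ now give
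$$
D(A\|S_*)\le C\sum_{j,k}\Big(\frac{c_{jk}^2(r_j-\sigma_k)^2}{\sigma_k}\Big)^q\le C\sum_i\big[(\alpha_i\chi_i^2)^q+(x_i^-\widetilde\chi_i^2)^q\big].\qquad∎
$$

### A.4 Concentration

Let $\xi_{i,r}=S_i^{-1/2}X_{i,r}X_{i,r}^\top$. By Assumption 1, $\mathbb E\|\xi_{i,r}\|_F^2=\operatorname{rank}S_i\le d$. Higher moments are not uniformly bounded, so we truncate. For $2^k\le n<2^{k+1}$, let
$$
\widetilde S_{i,n}=\frac1n\sum_{r\le n}X_{i,r}X_{i,r}^\top\,\mathbf 1\{\|\xi_{i,r}\|_F^2\le2^k\}.
$$
Define $\chi_{i,n}$ and $\widetilde\chi_{i,n}$ from $\widehat S_{i,n}$ and $\widetilde S_{i,n}$ as in Lemma 4. With $h_n=\max\{1,N/n\}$, put
$$
W_i=\sqrt N\sup_{n\ge N}\chi_{i,n},\qquad Z_i=1\vee\sup_{n\ge1}\frac{\sqrt N\,\widetilde\chi_{i,n}}{h_n^{1/2+\eta}}.
$$

**Lemma 5.** We have $\mathbb E\chi_{i,n}^2\le d/n$ and $\mathbb EW_i^2\le4d$. For every $\mu\ge2$, we have $\mathbb EZ_i^\mu\le C_\mu$, uniformly in $N$ and the instance.

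*Proof.* The first bound is the variance of a sample mean. Sample means form a reverse martingale, so Doob's $L^2$ inequality gives the second.

For the third, Rosenthal's and Doob's inequalities state that independent centered real variables satisfy
$$
\mathbb E\max_{l\le n}\Big|\sum_{r\le l}Y_r\Big|^\mu\le C_\mu\Big[\Big(\sum_{r\le n}\mathbb EY_r^2\Big)^{\mu/2}+\sum_{r\le n}\mathbb E|Y_r|^\mu\Big].
$$
In block $k$, truncation moves the mean of $\xi_{i,r}$ by at most $d\,2^{-k/2}$. Each centered truncated entry has variance at most $d$ and absolute value at most $2^{1+k/2}$. Applying the inequality entrywise gives
$$
\mathbb E\max_{2^k\le n<2^{k+1}}\big(\sqrt n\,\widetilde\chi_{i,n}\big)^\mu\le C_\mu .
$$
The ratio defining $Z_i$ equals $\sqrt n\,\widetilde\chi_{i,n}\min\{(n/N)^\eta,(N/n)^{1/2}\}$. Summing its $\mu$-th moments over the blocks gives two convergent geometric series. ∎

### A.5 The regret bound

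Fix a round. Write $s=s_N$, $x=\alpha_t-\alpha^*$ and $n_i=n_i(t-1)$. The definition of $\alpha_t$ gives
$$
0\le\Psi(\widehat S_{\alpha_t})-\Psi(\widehat S_{\alpha^*})+\sum_ix_ib(n_i).
$$
Combining this with Lemma 4 and (5), we obtain
$$
\tfrac14R(\alpha_t)\le C\sum_i(\alpha_{t,i}\chi_{i,n_i}^2)^q+\sum_iQ_i,
$$
where
$$
Q_i=-cx_i^2+x_ib(n_i)+C\Big[\omega(x_i^+)\chi_{i,n_i}+\omega(x_i^-)\widetilde\chi_{i,n_i}+(x_i^-\widetilde\chi_{i,n_i}^2)^q\Big].
$$
Put $y=|x_i|/s$ and $h=h_{n_i}$. By (2), $\omega(s)=s^2\sqrt N$, so Lemma 1(d) gives $\omega(|x_i|)\le Cs^2\sqrt N(y^\kappa+y)$.

**Case 1: $x_i\le0$.** We have $s\ge N^{-q/(1+q)}$ and $4\eta\le(2q-1)/(1+q)$. These imply $(s/N)^qN^{4\eta q}\le s^2$. Since $h\le N$,
$$
Q_i/s^2\le-cy^2-yh^{1-\eta}+CZ_i^2\Big[(y^\kappa+y)h^{1/2+\eta}+y^qh^{q(1-2\eta)}\Big].
$$
Each of the three terms in brackets has the form
$$
y^ah^{(1-\eta)a'}=(yh^{1-\eta})^{a'}(y^2)^{(a-a')/2},\qquad 0\le a'\le a\le1,\quad a'<1.
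$$
For the first two terms this uses $\frac12+\eta\le\kappa(1-\eta)$. The exponents on the right sum to $(a+a')/2<1$. Young's inequality therefore absorbs these terms into the two negative ones, leaving $Q_i\le Cs^2Z_i^C$.

**Case 2: $x_i>0$ and $n_i\ge N$.** Here
$$
Q_i/s^2\le-cy^2+y+C(y^\kappa+y)W_i\le C(1+W_i^2).
$$

**Case 3: $x_i>0$ and $n_i<N$.** Use $sy\le\alpha_{t,i}$ and the inequality $y^\kappa v\le1+yv^{1/\kappa}$ with $v=\sqrt N\chi_{i,n_i}$. This gives $Q_i\le Cs^2+C\alpha_{t,i}\psi_i(n_i)$, where
$$
\psi_i(n)=s\Big[(N/n)^{1-\eta}+\sqrt N\chi_{i,n}+(\sqrt N\chi_{i,n})^{1/\kappa}\Big]\mathbf 1\{n<N\}.
$$

By Lemma 5, the three cases yield a nonnegative variable $U_N$ with $\mathbb EU_N\le C$ such that, in every round,
$$
R(\alpha_t)\le s_N^2U_N+C\sum_i\Big[\alpha_{t,i}\psi_i(n_i)+(\alpha_{t,i}\chi_{i,n_i}^2)^q\Big].\tag{6}
$$

If $\zeta(n)\ge0$ depends only on the first $n$ samples of arm $i$, conditioning on the past gives
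$$
\mathbb E\sum_{t\le T}\alpha_{t,i}\,\zeta(n_i(t-1))=\mathbb E\sum_{t\le T}\mathbf 1\{I_t=i\}\,\zeta(n_i(t-1))\le\sum_{n=M}^{M+T-1}\mathbb E\zeta(n).\tag{7}
$$
By Lemma 5 and Jensen's inequality, $\mathbb E\psi_i(n)$ is at most $Cs$ times a sum of powers of $N/n$ with exponents $1-\eta$, $1/2$ and $1/(2\kappa)$. All are below one, so $\sum_n\mathbb E\psi_i(n)\le CNs$. Finally, concavity of $z\mapsto z^q$ and (7) give
$$
\mathbb E\sum_{t\le T}(\alpha_{t,i}\chi_{i,n_i(t-1)}^2)^q\le T^{1-q}\big(d\log(eT)\big)^q.\tag{8}
$$
Summing (6) over $t$ proves Theorem 1. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 The rare-mode instances

All features in this appendix are standard basis vectors. We identify an arm with a distribution on $d$ symbols and with its diagonal covariance matrix. The symbols are $0,1,\dots,m$, a rare symbol $\star$, and $d-m-2$ bulk symbols. Fix $w$ and $\bar\varepsilon$ from Assumption 3.

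Arm 1 has
$$
p_1(0)=w,\qquad p_1(1)=\nu,\qquad p_1(i)=\bar\varepsilon\ \ (2\le i\le m),\qquad p_1(\star)=0.
$$
Its remaining mass, which is at least $1-\nu-2w$, is uniform on the bulk. For $i\ge2$, let
$$
p_i=\nu\delta_i+(1-\nu-a_i)\delta_0+a_i\delta_\star,
$$
with $a_i=0$ for $i\ge4$. Every such instance belongs to $\mathcal I$, with $v_i$ the basis vector of symbol $i$. Assumption 3 implies
$$
\Lambda:=\sum_{z\ne\star}p_1(z)g(p_1(z))-\nu g(\bar\varepsilon)-(1-\nu)g(w)>0.
$$

For small $s>0$, choose $a\asymp1/V(s)$ such that
$$
a\big(g(as)-g(w)\big)=\Lambda.\tag{9}
$$
To see that this is possible, set $a=k/V(s)$ for fixed $k>0$. As $s\to0$, the left side tends to $k^q/(1-q)$ if $q<1$, and to $k$ if $q=1$. The intermediate value theorem, applied between a small and a large $k$, gives the solution. Let $\mathcal P_s$ be the instance with $a_2=a_3=a$.

**Lemma 6.** There is a constant $K$ such that the following hold for all sufficiently small $s$.

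(a) The optimal mixture of $\mathcal P_s$ is $(1-u,u/2,u/2,0,\dots,0)$ for some $u\in[s/2,2s]$.

(b) Let $p_1',\dots,p_m'$ be distributions whose entries are within $s$ of those of $\mathcal P_s$. Suppose that $p_i'(\star)=0$ for $i\notin\{2,3\}$, and that $p_2'(\star)-p_3'(\star)\ge Kas$. Then, for all $\beta\in\Delta_m$,
$$
\max_\alpha\Psi\Big(\sum_i\alpha_ip_i'\Big)-\Psi\Big(\sum_i\beta_ip_i'\Big)\ge s\beta_3 .
$$

*Proof.* Consider $p'$ as in (b), for now without the condition involving $K$, and write $a_i'=p_i'(\star)$. Let $\alpha$ be supported on the first three arms, with $u=\alpha_2+\alpha_3\in[s/2,2s]$. Put
$$
r=\sum_i\alpha_ip_i',\qquad\Gamma_i=\sum_z\big(p_i'(z)-p_1'(z)\big)g(r(z)).
$$
For $z\ne\star$ we have $r(z)=p_1(z)+O(s)$, where $p_1(z)$ is a positive constant. Also $s/a\to0$, because $q>1/2$, and $r(\star)=au(1+O(s/a))$. So $r$ is positive, and (3) gives
$$
\Psi\Big(\sum_i\beta_ip_i'\Big)\le\Psi(r)+\sum_{i\ge2}(\beta_i-\alpha_i)\Gamma_i.\tag{10}
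$$
With $J=g(r(\star))-g(w)$, substitution gives
$$
\Gamma_i=-\Lambda+a_i'J+O(s)\qquad(i\ge2).\tag{11}
$$
In particular, $\Gamma_i<0$ for $i\ge4$.

Let $\tau=a(as)^{q-1}$. Then $\tau\asymp1$ if $q<1$, and $\tau=a$ if $q=1$. In both cases $\tau=O(1)$ and $s/a=o(\tau)$. The identity $a(g(au)-g(as))=\tau g(u/s)$ and (9) give $aJ=\Lambda+\tau g(u/s)+O(s/a)$. Hence
$$
\Gamma_2=\tau g(u/s)+O(s/a).
$$
This is positive at $u=s/2$ and negative at $u=2s$.

For (a), take $p'=p$ and $\alpha_2=\alpha_3$. By continuity and symmetry, some $u\in[s/2,2s]$ has $\Gamma_2=\Gamma_3=0$. That mixture is optimal by (10), and it is unique by (5).

For (b), take $\alpha_3=0$ and choose $u$ with $\Gamma_2=0$. Then (11) gives $J\ge\Lambda/(2a)$, so
$$
\Gamma_3=-(a_2'-a_3')J+O(s)\le-K\Lambda s/2+O(s).
$$
The implied constant does not depend on $K$. Thus $\Gamma_3\le-s$ for large $K$, and (10) proves the claim. ∎

### B.2 Proof of Theorem 2

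Let $\mathcal P_s^-$ be obtained from $\mathcal P_s$ by lowering $a_3$ to $a-Kas$. For small $s$, Lemma 6(b) applies to it and gives $R(\alpha)\ge s\alpha_3$. The two instances differ only in arm 3. Bounding relative entropy by the chi-square divergence gives
$$
\mathrm{KL}(p_3^-\|p_3)\le(Kas)^2\Big(\frac1a+\frac1{1-\nu-a}\Big)\le C_1\frac{s^2}{V(s)}
$$
for some constant $C_1\ge1$.

Take $s=s_n$ with $n=16C_1N_T$. Then $s_{N_T}/(4\sqrt{C_1})\le s\le s_{N_T}$, and $s$ is small when $T\ge T_0$. By (2), the relative entropy above is at most $1/(16N_T)$.

Fix an algorithm and let $Y=\sum_t\alpha_{t,3}$. Write $\mathbb P^-$ and $\mathbb P$ for its laws under $\mathcal P_s^-$ and $\mathcal P_s$. If $\mathbb E^-Y\ge Ts/32$, then $\mathbb E^-\sum_tR(\alpha_t)\ge Ts^2/32$, and we are done.

Otherwise, Markov's inequality gives $\mathbb P^-(Y\ge Ts/8)\le1/4$. The expected number of samples from arm 3 is $M+\mathbb E^-Y\le2N_T$. The relative entropy between the two histories equals this number times $\mathrm{KL}(p_3^-\|p_3)$ (Lattimore and Szepesvári, 2020, Lemma 15.1), so it is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Therefore $\mathbb P(Y<Ts/8)\ge1/2$.

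Under $\mathcal P_s$ we have $\alpha_3^*\ge s/4$. On the event $Y<Ts/8$, (5) and convexity give
$$
\sum_tR(\alpha_t)\ge cT(\alpha_3^*-Y/T)^2\ge cTs^2/64.\qquad∎
$$

### B.3 Proof of Theorem 3

Let $\widehat p_{i,n}$ be the empirical distribution of the first $n$ samples of arm $i$. We treat $M\ge M_0$ and $M<M_0$ separately, for a large constant $M_0$.

**Large warm starts.** Use $\mathcal P_s$ with $s=s_M$, and put $\theta=\sqrt{a/M}$. By (2), $\theta\asymp as$ and $Ma\asymp s^{-2}\to\infty$. Fix a constant $K'$ with $K'\theta\ge Kas$. Consider the events

- $\mathcal E_1$: $|\widehat p_{i,n}(z)-p_i(z)|\le s$ for all $i,z$ and all $n\ge M$;
- $\mathcal E_2$: $\widehat p_{2,n}(\star)\ge a-2\theta$ for all $n\ge M$;
- $\mathcal E_3$: $\widehat p_{3,M}(\star)\le a-(2+K')\theta$.

The maximal inequality for reverse martingales gives
$$
\mathbb P\Big(\sup_{n\ge M}|\widehat p_{i,n}(z)-p_i(z)|>x\Big)\le\frac{p_i(z)}{Mx^2}.
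$$
Thus $\mathbb P(\mathcal E_1^c)\le m/V(s)\to0$ and $\mathbb P(\mathcal E_2)\ge3/4$. By the central limit theorem for binomials with diverging variance, $\mathbb P(\mathcal E_3)\to\Phi(-2-K')>0$, where $\Phi$ is the standard normal distribution function. Since $\mathcal E_2$ and $\mathcal E_3$ are independent, all three events hold with probability at least $c$ when $M\ge M_0$.

On their intersection, Lemma 6(b) applies to the empirical distributions as long as arm 3 has exactly $M$ samples. Every empirical maximizer then has $\alpha_3=0$. By induction, arm 3 is never pulled. Lemma 6(a) and (5) give $R(\alpha_t)\ge cs_M^2$ in every round.

**Small warm starts.** Fix $M<M_0$ and use $\mathcal P_s$ for one fixed small $s$. Since $\Lambda>0$ and $\bar\varepsilon\le w$, the distribution $p=p_1$ satisfies
$$
g(p(0))<\sum_{z\ne\star}p(z)g(p(z)).\tag{12}
$$
By the strong law of large numbers, there is an $n_1$ for which the following event has positive probability:

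- the first sample of arm 1 is symbol $1$;
- $\widehat p_{1,n}$ is positive off $\star$ and satisfies (12) for all $n\ge n_1$;
- every warm-start sample of every other arm is symbol $0$.

On this event, while only arm 1 has been pulled, the empirical objective is $\Psi(\alpha_1\widehat p_{1,n}+(1-\alpha_1)\delta_0)$. It is strictly concave in $\alpha_1$. Its maximizer is positive, because a point mass has minimal entropy. So with positive probability the first $n_1$ rounds all pull arm 1.

From then on, (12) says that the derivative at $\alpha_1=1$ is positive. Mixture-Greedy therefore plays only arm 1 and loses at least $cs^2$ per round. There are finitely many $M<M_0$, and $s_M\le1$, so the bound follows.

In both cases we may assume $s\le1/(2m)$. Then $\alpha_3^*\le1/(2m)$, and (5) shows that the uniform mixture has regret at least $c$. For $m=3$, the optimum is interior by Lemma 6(a). ∎

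## Appendix C. Proof of Theorem 4

Let $q=1$. For density matrices, $D(A\|S)$ is then the quantum relative entropy. We use two standard facts. First, $D$ does not increase under a measurement (Lindblad, 1975). Second, $H_1(S_\alpha)\le\log m+\sum_j\alpha_jH_1(S_j)$ (Nielsen and Chuang, 2000, Chapter 11).

**Lemma 7.** If density matrices satisfy the two inequalities of Assumption 2 with constants $\nu'\in(0,1]$ and $\varepsilon'\ge0$, then every optimal mixture satisfies
$$
\alpha_i^*\ge(4m\,d^{1-\nu'})^{-1/\nu'}-\varepsilon'\qquad\text{for all }i.
$$

*Proof.* Each $S_j$ has an eigenvalue of at least $\nu'$, so $H_1(S_j)\le\log2+(1-\nu')\log d$. By (4),
$$
D(S_i\|S_*)\le\langle G_*,S_i\rangle\le H_1(S_*)\le\log(2m)+(1-\nu')\log d.
$$
Now apply the measurement $\{v_iv_i^\top,\ I-v_iv_i^\top\}$. Its first outcome has probability at least $\nu'$ under $S_i$, and at most $\alpha_i^*+\varepsilon'$ under $S_*$. Hence
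$$
D(S_i\|S_*)\ge\nu'\log\frac1{\alpha_i^*+\varepsilon'}-\log2.
$$
Combining the two bounds proves the lemma. ∎

The passage from a weight floor to linear sample counts follows Dibaei Nia and Farnia (2026). Choose $\rho>0$ so small that the floor $\gamma$ in Lemma 7 is positive for $(\nu',\varepsilon')=(\nu-\rho,\varepsilon+m\rho)$. Let $M\ge C\log(eT)$ with $C$ large.

By Hoeffding's inequality, with probability at least $1-1/T$,
$$
|v_i^\top(\widehat S_{j,n}-S_j)v_i|\le\rho\qquad\text{for all }i,j\text{ and }M\le n\le M+T.
$$
Lemma 7, applied to the empirical matrices, then gives $\alpha_{t,i}\ge\gamma$ for all $t\le T$ and all $i$. By Azuma's inequality, outside a further event of probability at most $1/T$,
$$
n_i(t)\ge M+\gamma t-\sqrt{2t\log(mT^2)}\ge\gamma(t+1)/2\qquad\text{for all }i\text{ and }0\le t\le T.
$$

On these events, every arm has at least $k_t=\max\{1,\gamma t/2\}$ samples at the start of round $t$. The greedy update is therefore the update of Algorithm 1 with $N=k_t$, and (6) holds with $\psi_i(n_i)=0$. The excluded events contribute at most $2\log d$ to the expected regret. Using (8), we conclude that
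$$
\mathbb E\,\mathrm{Reg}_T\le C\sum_{t\le T}\frac{\log(2k_t)}{k_t}+C\log(eT)\le C\log^2(eT).\qquad∎
$$
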